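\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cost}{\operatorname{cost}}

\title{Batched Nonparametric Bandits with Unknown Context Geometry:\\ Adaptation Doubles the Number of Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study batched contextual bandits with Lipschitz rewards, margin exponent $\alpha\in[0,1]$, and an unknown context distribution that need not have a density, a dimension or bounded support. We first determine the minimax regret of each individual distribution, for every number of batches and every fixed schedule. It is governed by nearest-neighbor radii and attained by a single $k$-NN elimination rule. We then ask how many batches one policy needs to match, for every distribution, the best $M$-batch policy that knows the distribution. Suppose that a batch may be closed in response to the contexts seen so far. The answer is exactly $2M-2$ for $\alpha\le\sqrt5-2$, it is $2M+O_\alpha(1)$ for every $\alpha<1$, and it is $3M-O(\sqrt M)$ for $\alpha=1$. If batch lengths are announced in advance, contexts lie in $[0,1]^d$ and $\alpha<1$, it is of order $M+\log d$. Our policies lose a factor polynomial in $\log T$, $d$ and the number of arms, whereas too few batches force a loss of a power of the horizon $T$.
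\end{abstract}

\section{Introduction}

A clinical trial or a marketing campaign sees covariates continuously but can examine outcomes only a few times. Its designer has to decide whom to treat with what, and when to look. For Lipschitz rewards and nearly uniform contexts on $[0,1]^d$, Jiang and Ma \cite{JM1} settled both questions. With $M$ batches the minimax regret is $T^{(1-\gamma_d)/(1-\gamma_d^M)}$ up to logarithmic factors, where $\gamma_d=(1+\alpha)/(2+d)$.

Real covariates have clusters, tails and low-dimensional structure. Arya \cite{Arya} proposed nearest neighbors as a way to adapt to such geometry under batch constraints, and left open both adaptation to intrinsic dimension and guarantees for arbitrary schedules. Behind these lies a broader question: \emph{can a batched policy do as well, on every context distribution, as one designed for that distribution?}

The obstacle is the schedule. A neighborhood can be chosen after the data arrive. The right time to end a batch, however, depends on the geometry at scales that the sample has not yet resolved. We determine what this costs. Our contributions are the following.
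\begin{itemize}
\item We characterize the minimax regret of each context distribution, for every batch budget and every fixed grid (Theorem~\ref{thm:known}). The ambient dimension enters only through a polynomial factor. This answers the two questions above from \cite{Arya}.
\item We give a schedule, computed from the contexts alone, that matches the $M$-batch oracle on every distribution (Theorem~\ref{thm:upper}). It uses $2M-2$ batches for small $\alpha$, $2M+O_\alpha(1)$ for $\alpha<1$, and never more than $3M-3$.
\item We prove that $2M-3$ batches never suffice, and that the factor $3$ is needed at $\alpha=1$ (Theorem~\ref{thm:lower}).
\item For batch lengths announced in advance, we show that the ambient dimension returns as an additive $\log d$ in the number of batches (Theorem~\ref{thm:commit}).
\end{itemize}

\subsection{Related Work}

Batched bandits without contexts were analyzed in \cite{PRCS,GHRZ}, and under imposed schedules in \cite{QW}. Our lower bounds use the idea of \cite{GHRZ} that a policy with few batches must skip one of several time windows. The closest works are \cite{JM1,JM2}. The second finds the polynomial price of an unknown \emph{margin}. Both assume that balls of radius $r$ have mass of order $r^d$ with $d$ known. We keep the margin known and remove that assumption.

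For linear rewards, general context distributions are treated in \cite{RYZ,ZJZ}. The benchmark there is the worst case over distributions, and seeing the contexts of a batch in advance saves at most one batch \cite{ZJZ}. Updates triggered by observed features appear in \cite{APS}. Feng \cite{Feng} adapts to the zooming dimension of a non-contextual Lipschitz bandit with $O_d(\log\log T)$ batches.

In the sequential problem \cite{RZ,PR}, nearest-neighbor policies adapt to intrinsic dimension \cite{RMB} and to tails \cite{Zhao}. Our choice of $k$ follows \cite{Kpo,Zhao,Arya}. Distribution-dependent radii like ours are used in classification \cite{CD} and in Lipschitz regression \cite{SZ}. To hide fine geometry from the learner we borrow Poissonization and moment matching from support-size estimation \cite{VV,WY}.

\section{Setup}

In round $t=1,\dots,T$, with $T\ge3$, the learner sees a context $X_t\in\R^d$, drawn independently from $P$. It pulls $a_t\in\{1,\dots,K\}$, where $K\ge2$, and earns $Y_t=f_{a_t}(X_t)+\varepsilon_t$. The noise is independent standard Gaussian; the upper bounds use only that it is sub-Gaussian. With $\Delta_a=\max_b f_b-f_a$, the regret is
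\[
R_T(\pi;P,f)=\E\sum_{t=1}^T\Delta_{a_t}(X_t).
\]
Fix $\alpha\in[0,1]$, $\beta\in(\alpha,2]$ and $D\ge8$. Let $B(x,r)$ be the closed Euclidean ball.

\begin{assumption}[Smoothness and margin]\label{as:f}
Each $f_a:\R^d\to[0,1]$ is $1$-Lipschitz, and $P(0<\Delta_a\le\delta)\le D\delta^\alpha$ for all $a$ and $\delta>0$.
\end{assumption}

\begin{assumption}[No near-atoms]\label{as:P}
If $\alpha>0$, then $P(B(x,r))\le Dr^\beta$ for all $x$ and $r\le1$. If $\alpha=0$, then $P$ is arbitrary.
\end{assumption}

Write $\mathcal F(P)$ and $\mathcal P_d$ for these classes. Assumption~\ref{as:P} keeps the margin condition from ruling out a small gap at an individual location. No lower bound on the mass of balls is imposed.

A policy with $M$ batches produces a grid $\mathcal G$ of endpoints $0=t_0<t_1<\dots<t_{M'}=T$ with $M'\le M$. Rewards are revealed only at endpoints. An action may depend on the contexts so far, the revealed rewards and a random seed. Batches are \emph{committed} if $t_m$ is chosen at time $t_{m-1}$, as in \cite{JM1}. They are \emph{monitored} if the policy may decide after each round, from the information just listed, whether to close the current batch. Committed policies are a special case of monitored ones.

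The oracle regret, and the price that a policy $\pi$ pays for not knowing $P$, are
\[
R_M^*(P)=\inf_{\pi'}\sup_{f\in\mathcal F(P)}R_T(\pi';P,f),
\qquad
\Pi_M(\pi)=\sup_{P\in\mathcal P_d}\ \sup_{f\in\mathcal F(P)}\frac{R_T(\pi;P,f)}{R_M^*(P)}.
\]
The infimum is over policies with $M$ monitored batches, which may depend on $P$.

\paragraph{The learning curve.} For a probability measure $Q$ and a function $g\ge0$, define
\begin{gather*}
r_t^Q(x)=1\wedge\inf\{r>0:\ t\,r^2\,Q(B(x,r))\ge1\},\\
\Phi_Q(g)=\sup_{\epsilon>0}\ \epsilon\min\{\epsilon^\alpha,\,Q(g\ge\epsilon)\},
\qquad \rho_Q(t)=\Phi_Q(r_t^Q).
\end{gather*}
Roughly, $r_t^Q(x)$ is the smallest gap detectable at $x$ from $t$ samples, and $\rho_Q(t)$ is the regret per round that undetectable gaps can cause. For a nonincreasing curve $\varrho$ put
\[
\cost(\mathcal G;\varrho)=\max_m t_m\,\varrho(t_{m-1}),
\qquad V_M(\varrho)=\min_{\mathcal G}\cost(\mathcal G;\varrho),
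\]
where the minimum is over grids with at most $M$ batches. Adding endpoints never increases the cost, and $V_M(\varrho)\ge T\varrho(T)$.

\paragraph{Notation.} We write $r_t=r_t^P$, $\rho=\rho_P$ and $\gamma=(1+\alpha)/2$. The empirical measure of $X_1,\dots,X_n$ is $P_n$. Logarithms are natural, and $\ell=\lceil C_0\log(KT)\rceil$ for a large absolute constant $C_0$. The relation $u\preceq v$ means $u\le C(Kd\log T)^Cv$, with $C$ depending only on $\alpha,\beta,D$. We write $u\approx v$ if also $v\preceq u$.

\section{Nearest-Neighbor Elimination Algorithm}

The allocation rule accepts any schedule and needs only $K$ and $T$. It updates at the first endpoint, and then at each endpoint that is at least twice the time of the previous update. So there are at most $\ell$ updates.

At an update at time $n$, let $d_k(x)$ be the distance from $x$ to its $k$th nearest neighbor among $X_1,\dots,X_n$, and set
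\[
\hat r_n(x)=1\wedge\min_{k\le n}\max\big\{d_k(x),\sqrt{\lambda/k}\big\},\qquad \lambda=2K^2\ell .
\]
Consider every \emph{data ball} $B(X_s,u)$, where $u=\|X_s-X_{s'}\|$ and $s,s'\le n$. If arm $a$ has been pulled $k\ge1$ times in it, with average reward $\bar Y$, store the upper and lower confidence functions
\[
x\mapsto \bar Y\pm\big(\sqrt{\ell/k}+u+\|x-X_s\|\big).
\]
Let $U_a$ be the minimum of $1$ and all upper functions ever stored for arm $a$. Let $L$ be the maximum of $0$ and all lower functions ever stored for any arm. The \emph{certified gap} $G_a=(L-U_a)_+$ is $2$-Lipschitz and can only increase from one update to the next.

\begin{algorithm}[H]
\caption{Nearest-neighbor elimination}\label{alg}
\begin{algorithmic}[1]
\State Set $n=0$, $\hat r_0\equiv1$ and $G_a\equiv0$.
\For{$t=1,\dots,T$}
\State Put in play the arms with $G_a(X_t)\le18\,\ell\,\hat r_n(X_t)$ (all arms, if there are none).
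\State Pull a uniformly random arm in play.
\State If $t$ is an endpoint and $t\ge2n$, set $n=t$ and update $\hat r_n$ and every $G_a$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The upper confidence functions resemble the index of \cite{Arya}, but we use neither that selection rule nor its regret bound. Maximizing a frozen index need not explore. With two arms, two batches and ties broken toward arm 1, it can pull only arm 1 in the first batch and only arm 2 in the second.
\end{remark}

\section{Minimax Analysis of the Expected Regret}

\subsection{Batch sizes}\label{sec:clock}

\paragraph{Estimating the curve.} We split the learning curve into a part that can be forecast and a part that is revealed online. Put $\epsilon_n=\sqrt{n/T}$ and $\underline n=\lceil T^{\alpha/(2+\alpha)}\rceil$. Let $n_*$ be the first $n\ge\underline n$ with
\begin{equation}\label{eq:pilot}
P_n\big(r_T^{P_n}\ge\epsilon_n/\ell\big)\le\epsilon_n^\alpha .
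\end{equation}
This holds at $n=T$ at the latest. The forecast is $\hat\kappa=\rho_{P_{n_*}}$. For the online part, put $w=\epsilon_{n_*}^\alpha$ and
\[
\Psi_Q(g)=\sup_{\epsilon>0}\epsilon\min\{w,Q(g\ge\epsilon)\},\qquad
\tilde\eta(t)=\Psi_{P_t}(r_t^{P_t})\vee(n_*t)^{-1/2}\quad(t\ge n_*).
\]
Set $\hat\eta(t)=\tilde\eta(n_*)$ for $t\le n_*$. For $t>n_*$, let $\hat\eta(t)$ be the point of the interval $[\sqrt{1-1/t}\,\hat\eta(t-1),\ \hat\eta(t-1)]$ nearest to $\tilde\eta(t)$.

\paragraph{The clock.} Given curves $\kappa,\eta$ and an integer $J\ge0$, put
\[
\varrho=\kappa\vee\eta,\qquad \underline V(t)=\max\{T\kappa(T),\ \sqrt{tT}\,\eta(t)\}.
\]
Starting from $t_0=0$, the schedule $\mathsf{Clock}(\kappa,\eta,J)$ sets
\begin{align}
t_{j+1}&=\min\{t>t_j:\ t\varrho(t_j)\ge\underline V(t)\},\qquad 0\le j<J,\label{eq:clock}\\
t_{J+1}&=\min\{t>t_J:\ t\varrho(t_J)\ge T\varrho(t)\},\qquad t_{J+2}=T,\notag
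\end{align}
and stops early if it reaches $T$. Here $\underline V(t)$ is a lower bound on the oracle's cost that is available at time $t$. A batch is closed as soon as its own cost reaches that bound.

Let $q_1=\infty$, and for $\alpha<1$ let
\[
q_\alpha=\max\Big\{0,\Big\lceil\frac{\log(\gamma^2/(1-\gamma))}{\log(1/\gamma)}\Big\rceil\Big\}.
\]
Thus $q_\alpha=0$ exactly when $\alpha\le\sqrt5-2$. If $q_\alpha\le M-1$, we use $\mathsf{Clock}(\hat\kappa,\hat\eta,2M-4+q_\alpha)$. Otherwise we use the union of $\mathsf{Clock}(0,\hat\eta,2M-4)$ and a grid attaining $V_M(\hat\kappa)$. In both cases, positive endpoints before $n_*$ are postponed to $n_*$. The result is a monitored schedule that never looks at a reward.

\subsection{Regret bounds}

\begin{theorem}[Every distribution, every schedule]\label{thm:known}
For every $P\in\mathcal P_d$ and $1\le M\le T$,
\[
R_M^*(P)\approx V_M(\rho_P).
\]
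For every fixed grid $\mathcal G$, the minimax regret over policies that use $\mathcal G$ is $\approx\cost(\mathcal G;\rho_P)$, and Algorithm~\ref{alg} attains it.
\end{theorem}

Knowledge of $P$ is therefore useful only for choosing the grid. The next two theorems are our main result.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $M\ge2$. Algorithm~\ref{alg} with the schedule of Section~\ref{sec:clock} uses at most
\[
2M-2+\min\{q_\alpha,\,M-1\}
\]
monitored batches and has $\Pi_M\preceq1$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $K$, $d\ge2$ and $M\ge2$. There is $c_M>0$ such that the following hold for all large $T$.
\begin{enumerate}
\item[(a)] For any $\alpha\in[0,1]$, every policy with at most $2M-3$ monitored batches has $\Pi_M\ge T^{c_M}$. If $d\ge e^{20M}$, this remains true when $P$ is restricted to $[0,1]^d$.
\item[(b)] If $\alpha=1$ and $M\ge10^4$, every policy with at most $3M-9\sqrt M$ monitored batches has $\Pi_M\ge T^{c_M}$.
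\end{enumerate}
\end{theorem}

The factor two arises as follows. Take $\alpha=0$ and measure time by $y=\log(T/t)$. The curve cannot fall faster than $t^{-1/2}$. So, as long as there is still something to learn, the clock underestimates the oracle's cost by a factor of at most $e^{y/2}$. One batch then brings $y$ within a factor two of the oracle's next endpoint, and a second batch halves it. Conversely, $t$ contexts cannot reveal whether some clusters of mass below $1/t$ are in fact far smaller. We nest $2M-4$ such uncertainties. The learner must stop once for each of them, while the oracle passes two per batch.

\begin{theorem}[Committed batches]\label{thm:commit}
Let $\alpha<1$ and $M\ge2$, and restrict $P$ to $[0,1]^d$ in the definition of $\Pi_M$. Some policy with
\[
M+\Big\lceil\frac{\log(2d+4)}{\log(1/\gamma)}\Big\rceil
\]
committed batches has $\Pi_M\preceq1$. For fixed $K,d$ and large $T$, every policy with at most $\frac1{10}\log d$ committed batches has $\Pi_M\ge T^{c}$, where $c=c(d)>0$.
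\end{theorem}

By the first example below, $M-1$ batches also lose a power of $T$ when $d\ge2$. So the number of committed batches needed is $\Theta_\alpha(M+\log d)$. Complete proofs are in the appendix.

\section{Examples}

\paragraph{Intrinsic dimension.} Suppose $P(B(x,r))\asymp r^k$ for $x$ in the support and $r\le1$, with $k>\alpha$. Then $\rho(t)\asymp t^{-\gamma_k}$ and $R_M^*(P)\approx T^{(1-\gamma_k)/(1-\gamma_k^M)}$. This is the rate of \cite{JM1} with $d$ replaced by $k$.

\paragraph{A universal grid.} Let $\alpha<1$. Since $t^\gamma\rho(t)$ is nondecreasing (Lemma~\ref{lem:basic}), the endpoints $t_m=\lceil T^{1-\gamma^m}\rceil$, $m\ge1$, satisfy
\begin{equation}\label{eq:universal}
t_m\rho(t_{m-1})\le2T\rho(T).
\end{equation}
So one fixed grid with $O_\alpha(\log\log T)$ batches attains the fully sequential regret of every $P\in\mathcal P_d$.

\paragraph{Clusters.} Let $\alpha=1$, and let $P$ be uniform on $\lceil\sqrt T\rceil$ squares of side $T^{-1/4}$ at mutual distance at least $1$. Then $\rho(t)\asymp1\wedge(\sqrt T/t)$ and $R_M^*(P)\approx T^{1/2+1/(2M)}$. Even the oracle needs order $\log T/\log\log T$ batches to come within logarithmic factors of the sequential regret.

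\section{Conclusion}

Nearest neighbors adapt the allocation of arms to any context geometry. Adapting the schedule asymptotically doubles the number of batches, and triples it at $\alpha=1$. Some questions remain. For $\sqrt5-2<\alpha<1$ our bounds on the number of batches differ by up to $q_\alpha$, and for $\alpha=1$ by $O(\sqrt M)$. We have not optimized the factors in $K$, $d$ and $\log T$, or the exponent $c_M$, which is exponentially small in $M$. The Lipschitz constant is assumed known, and the schedule uses $\alpha$. The joint price of unknown margin and unknown geometry is open.

\appendix

\section{Preliminaries}

Put $\rho_0(t)=t^{-(1+\alpha)/(2+\alpha)}$ for $t\ge1$, and $\rho_0(0)=1$.

\begin{lemma}\label{lem:basic}
For every $Q$ and $1\le s\le t$, the function $r_t^Q$ is $1$-Lipschitz and $\sqrt{s/t}\,r_s^Q\le r_t^Q\le r_s^Q$. For $c\ge1$ we have $\Phi_Q(cg)\le c^{1+\alpha}\Phi_Q(g)$. Hence $\rho_Q$ is nonincreasing, $t^\gamma\rho_Q(t)$ is nondecreasing, $\rho_Q(0)=\rho_Q(1)=1$, and $\rho_Q(t)\ge1/t$. For $P\in\mathcal P_d$, $n\ge\underline n$ and $1\le t\le T$,
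\begin{equation}\label{eq:floor}
(nt)^{-1/2}\le\rho_0(t)\le D\rho(t).
\end{equation}
\end{lemma}

\begin{proof}
If $r$ satisfies the inequality defining $r_t^Q(x)$, then $r+\|x-y\|$ satisfies it for $(y,t)$, and $r\sqrt{t/s}$ satisfies it for $(x,s)$. The bound on $\Phi_Q$ follows by rescaling $\epsilon$. The first inequality in \eqref{eq:floor} is equivalent to $n\ge t^{\alpha/(2+\alpha)}$. For the second, $P(B(x,r))\le Dr^\alpha$ for $r\le1$ gives $r_t\ge(Dt)^{-1/(2+\alpha)}$ everywhere.
\end{proof}

Let $\Gamma=108\,\ell\sqrt\lambda$ and define
\[
\psi_n=\max_a\Delta_a\mathbf 1\{\Delta_a\le\Gamma r_n\},\qquad
N_n(x)=\{s\le n:\|X_s-x\|\le\hat r_n(x)\}.
\]
Let $\mathcal E$ be the event that the following hold for all $1\le n\le T$.
\begin{enumerate}
\item[(E1)] $P_n(S)\le2P(S)+\ell/n$ and $P(S)\le2P_n(S)+\ell/n$ whenever $S$ is a ball centered at one of $X_1,\dots,X_T$, or a set $\{r_t\ge\epsilon\}$ or $\{\psi_t\ge\epsilon\}$ with $t\in\{0,\dots,T\}$.
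\item[(E2)] For each data ball, arm and $k$, the average noise of the first $k$ pulls of that arm in that ball is at most $\sqrt{\ell/k}$ in absolute value.
\item[(E3)] For each $t>n$, an arm that was in play in $k\ge2K\ell$ rounds of $N_n(X_t)$ was pulled in at least $k/(2K)$ of them.
\end{enumerate}

\begin{lemma}\label{lem:conc}
Under Algorithm~\ref{alg} with any schedule, $\Pr(\mathcal E)\ge1-1/T$. On $\mathcal E$, for $1\le n,t\le T$:
\begin{enumerate}
\item[(a)] if $t>n$, then $\hat r_n(X_t)\le2\sqrt\lambda\,r_n(X_t)$;
\item[(b)] if $s\le n$, then $r_t^{P_n}(X_s)$ is within a factor $\ell$ of $r_t(X_s)\wedge\sqrt{n/t}$;
\item[(c)] with $\kappa_n(t)=\Phi_P(r_t\wedge\sqrt{n/t})$, we have $\rho_{P_n}(t)+(nt)^{-1/2}\approx\kappa_n(t)+(nt)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Vapnik--Chervonenkis relative deviation inequality \cite[Theorem 5.1]{BBL}. For a nested family of sets, it gives both bounds in (E1) with probability $1-\delta$ and with $C\log(2n/\delta)$ in place of $\ell$. For balls, condition on the center and apply it to the other points; the center contributes at most $1/n$. Given all contexts, (E2) and (E3) follow from the martingale Hoeffding and Chernoff bounds. A union bound over polynomially many events proves the first claim.

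(a) Let $r=r_n(X_t)$. If $r^{-2}\le2\ell$, use $\hat r_n\le1$. Otherwise (E1) puts at least $(r^{-2}-\ell)/2\ge r^{-2}/4$ of the first $n$ contexts in $B(X_t,r)$.

(b) A ball $S$ centered at $X_s$ has $P_n(S)\ge1/n$. By (E1), $P_n(S)$ is within a factor $2+\ell$ of $P(S)\vee1/n$. The radius defined from the latter masses is $r_t(X_s)\wedge\sqrt{n/t}$. Changing masses by a factor $c$ changes the radius by at most a factor $\sqrt c$.

(c) Apply (b) and then (E1). Only levels $\epsilon\le\sqrt{n/t}$ contribute, so the additive error is at most $\epsilon\ell/n\le\ell(nt)^{-1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:known}}

\subsection{Upper bound}

\begin{lemma}\label{lem:alloc}
On $\mathcal E$, Algorithm~\ref{alg} satisfies $\sum_t\Delta_{a_t}(X_t)\preceq\cost(\mathcal G;\rho)$, where $\mathcal G$ is the realized grid.
\end{lemma}

\begin{proof}
By (E2) all confidence functions are valid. Hence $G_a\le\Delta_a$, and optimal arms are always in play. Epoch $e$ consists of the rounds played after exactly $e$ updates, so $e\le\ell$. Let $G_a^e$ and $\hat r^e$ be the functions used in it. We claim that for each round $t$ of epoch $e$ and each arm $a$,
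\begin{equation}\label{eq:inv}
\Delta_a(X_t)\le(1+e/\ell)\,G_a^e(X_t)+18\,\hat r^e(X_t).
\end{equation}
We use induction on $e$. Let $x=X_t$ and $r=\hat r^e(x)$. The claim is trivial if $r=1$, which covers $e=0$. Otherwise let $n$ be the last update time and $N=N_n(x)$, so that $|N|\ge\lambda/r^2$.

Suppose that $a$ was out of play in some round $s\in N$, belonging to epoch $e'<e$. Then $18\hat r^{e'}(X_s)<G_a^{e'}(X_s)/\ell$, and the induction hypothesis gives $\Delta_a(X_s)\le(1+e/\ell)G_a^e(X_s)$. Both $\Delta_a$ and $G_a^e$ are $2$-Lipschitz, so $\Delta_a(x)\le(1+e/\ell)G_a^e(x)+6r$.

Suppose instead that $a$ was in play throughout $N$. Some arm $b$ is optimal in at least $|N|/K$ rounds of $N$, and it has $\Delta_b(x)\le2r$. By (E3), each of $a$ and $b$ was pulled at least $|N|/(2K^2)\ge\ell/r^2$ times in $N$. The contexts of $N$ lie in a data ball of radius at most $2r$ centered within $r$ of $x$. Therefore $U_a(x)\le f_a(x)+8r$ and $L(x)\ge f_b(x)-8r$. This gives $G_a^e(x)\ge\Delta_a(x)-18r$ and proves \eqref{eq:inv}.

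By \eqref{eq:inv} and Lemma~\ref{lem:conc}(a), an arm in play has gap at most $54\ell\hat r_n\le\Gamma r_n$. So the regret of round $t$ is at most $\psi_n(X_t)$. The margin condition gives
\[
2\delta\,P(\delta<\Delta_a\le2\delta,\ \Gamma r_n\ge\delta)\le4D\,\Phi_P(\Gamma r_n)\le4D\Gamma^2\rho(n).
\]
Sum over arms and dyadic $\delta\in[1/(2T),1)$. Smaller gaps contribute at most $1/T\le\rho(n)$, so $\int\psi_n\,dP\preceq\rho(n)$.

If the epoch starting at $n$ ends at $t_m$, then $t_{m-1}\le2n$, and so $\rho(n)\le2\rho(t_{m-1})$. Integrating (E1) over the levels of $\psi_n$ bounds the regret of the epoch by $2t_m\int\psi_n\,dP+\ell\preceq t_m\rho(t_{m-1})$. There are at most $\ell+1$ epochs.
\end{proof}

The complement of $\mathcal E$ adds at most $1$ to the expected regret. This proves the upper bounds in Theorem~\ref{thm:known}.

\subsection{Lower bound}

A pair $(s,t)$ with $0\le s\le t\le T$ is \emph{missed} if no endpoint lies strictly between $s$ and $t$. We will repeatedly use the following fact. The event that $(s,t)$ is missed, and on that event all actions up to round $t$, are functions of the seed, $X_1,\dots,X_t$ and $Y_1,\dots,Y_s$.

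\begin{lemma}\label{lem:missed}
Let $(s_m,t_m)$, $1\le m\le k$, be fixed pairs with $k\le\ell$ and $t_m\rho(s_m)\ge V$. If a policy always misses at least one of them, then $\sup_{f\in\mathcal F(P)}R_T\succeq V$.
\end{lemma}

\begin{proof}
We take $f_1=\frac12+\phi$ and $f_a=\frac12$ for $a\ge2$. The choices $\phi\equiv\pm\frac14$ force regret at least $1/8$ in the first round, so we may assume $V\ge64k$. Put $c=1/(32k)$. The parameters $\mu\le1/(4\ell\sqrt d)$ and $\theta\le1$ are chosen in Step 3.

\emph{Step 1: hard regions.} Choose $\epsilon_m\le1$ with $\epsilon_m\min\{\epsilon_m^\alpha,P(r_{s_m}\ge\epsilon_m)\}\ge\rho(s_m)/2$, and put $h_m=\mu\epsilon_m$. Relabel so that $h_1\ge\dots\ge h_k$. The sets $\{r_{s_m}\ge\epsilon_m-i\sqrt d\,h_m\}$, $0\le i\le\ell$, increase and have masses in $[1/(2T),1]$. So two consecutive ones $E_m\subset E_m^+$ satisfy $P(E_m^+)\le2P(E_m)$. On $E_m$ we have $r_{s_m}>\sqrt d\,h_m$. Hence every cube $Q$ of side $h_m$ that meets $E_m$ satisfies
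\begin{equation}\label{eq:cube}
Q\subset E_m^+,\qquad s_mh_m^2P(Q)\le1 .
\end{equation}

\emph{Step 2: one prior for all scales.} At level $m$, tile $\R^d$ by cubes of side $h_m$ with an independent uniform shift. Put $\theta_m=\theta\min\{1,\epsilon_m^\alpha/P(E_m)\}$. Independently, each level-$m$ cube that meets $E_m$ is \emph{active} with probability $\theta_m$, and then gets a uniform sign $\xi_Q$. Let $g_m(x)$ be the distance from $x$ to the faces of all cubes of levels $1,\dots,m$. If $x$ lies in no active cube, set $\phi(x)=0$. Otherwise let $Q$ be the active cube of lowest level $m$ containing $x$, and set $\phi(x)=c\,\xi_Qg_m(x)$.

This function is $c$-Lipschitz. That is clear for two points assigned the same cube. Otherwise let $x$ be assigned $Q$, at a level no higher than that of $y$ (if $y$ has one). Then $y\notin Q$, so the segment from $x$ to $y$ meets $\partial Q$ at some point $z$. We get $|\phi(x)|\le c\|x-z\|$ and $|\phi(y)|\le c\|y-z\|$.

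\emph{Step 3: the margin at coarse scales.} Call $\phi$ \emph{tame} if $P(0<|\phi|\le\delta)\le(\delta/2)^\alpha$ for all dyadic $\delta\in[T^{-2},1]$. Fix $m$ and $x\in E_m$, and let $Q$ be the level-$m$ cube containing $x$. Let $\phi^\pm$ be obtained by making $Q$ active with sign $\pm$ and changing nothing else. Let $\Omega$ be the event that
\begin{itemize}
\item no active cube of lower level contains $x$;
\item $g_m(x)\ge h_m/(128dk^2)$;
\item both $\phi^+$ and $\phi^-$ are tame.
\end{itemize}
For every $y$ we have $\Pr(g_m(y)\le u)\le2dku/h_m$. So the first two conditions fail with probability at most $k\theta+1/(64k)$. The third is automatic if $\alpha=0$. If $\alpha>0$, then
\[
P(0<|\phi^\pm|\le\delta)\le P(0<|\phi|\le\delta)+P(Q\cap\{cg_m\le\delta\}).
\]
Put $W=2dk/c$. Using $1\wedge u\le u^\alpha$, \eqref{eq:cube} and Assumption~\ref{as:P}, we obtain
\begin{align*}
\E\,P(0<|\phi|\le\delta)&\le\sum_i\theta_iP(E_i^+)(W\delta/h_i)^\alpha\le2k\theta(W/\mu)^\alpha\delta^\alpha,\\
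\E\,P(Q\cap\{cg_m\le\delta\})&\le D(\sqrt d\,h_m)^\beta(W\delta/h_m)^\alpha\le DdW\mu^{\beta-\alpha}\delta^\alpha .
\end{align*}
Apply Markov's inequality at level $\delta^\alpha/4$ to both terms, for each of the at most $\ell$ values of $\delta$. Choosing first $\mu$ and then $\theta$ small, with $\mu,\theta\succeq1$, makes $\Pr(\Omega^c)\le1/(16k)$ for all $m$ and $x$.

\emph{Step 4: testing.} Under the prior, some pair $m$ is missed with probability at least $1/k$. Call this event $A$. The number of $t\le t_m$ with $X_t\in E_m$ is binomial with mean $t_mP(E_m)\ge V/2\ge32k$. By Chebyshev's inequality it is below half its mean with probability at most $1/(8k)$. Writing $\Pr_t$ for the law given $X_t\in E_m$, we conclude that
\begin{equation}\label{eq:sumA}
\sum_{t\le t_m}{\Pr}_t(A)\ge t_m/(4k).
\end{equation}
Take $x=X_t$ in Step 3, and let $\Pr_t^\pm$ be the law in which rewards are generated from $\phi^\pm$ instead of $\phi$. These functions differ only on $Q$, and by at most $ch_m$. Consider the joint law of the prior's variables, the contexts, the seed and $Y_1,\dots,Y_{s_m}$. By \eqref{eq:cube}, its Kullback--Leibler divergence between $\Pr_t$ and $\Pr_t^\pm$ is at most $\frac12c^2h_m^2\,\E_t[s_mP(Q)+1]\le c^2$. Pinsker's inequality gives
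\[
{\Pr}_t^+(\Omega,A,a_t\ne1)+{\Pr}_t^-(\Omega,A,a_t=1)\ge{\Pr}_t(\Omega\cap A)-2c\ge{\Pr}_t(A)-\frac1{8k}.
\]
Under $\Pr_t$, the cube $Q$ is active with a given sign with probability $\theta_m/2$. Conditionally on this, the reward function and the interaction are distributed as under $\Pr_t^\pm$. Summing over $t$ and using \eqref{eq:sumA},
\[
\E\big[R_T\,\mathbf 1\{\phi\text{ tame}\}\big]\ge P(E_m)\,\frac{\theta_m}2\cdot\frac{ch_m}{128dk^2}\cdot\frac{t_m}{8k}\succeq t_m\rho(s_m)\ge V .
\]
Fix a tame $\phi$ with regret $\succeq V$.

\emph{Step 5: the margin at fine scales.} Let $\tau=T^{-2}$ and $F(u)=P(0<|\phi|\le u)$. Tameness gives $F(u)\le u^\alpha$ for $u\ge\tau$. The function $F(u)-2\tau^{\alpha-1}u$ is upper semicontinuous, vanishes at $0$, and is negative for $u\ge\tau$. So it has a maximizer $u\in[0,\tau)$. Then $F(u+\delta)-F(u)\le2\delta^\alpha$ for every $\delta>0$: use maximality if $\delta\le\tau$, and $F(2\delta)\le2\delta^\alpha$ otherwise.

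Thus $\operatorname{sign}(\phi)(|\phi|-u)_+$ defines an instance in $\mathcal F(P)$. It is within $\tau$ of $\phi$, so by Pinsker's inequality the regret changes by at most $T\tau+T^{3/2}\tau\le2$. Together with the lower bound $1/8$, this proves the lemma.
\end{proof}

For a fixed grid, apply the lemma to its most costly pair $(t_{m-1},t_m)$. Now let $V=V_M(\rho)$. If $M>\ell$, the doubling grid shows $V\le2T\rho(T)$, and we use the single pair $(T,T)$.

If $M\le\ell$, let $u_0=0$ and let $u_m$ be the largest integer at most $T$ with $u_m\rho(u_{m-1})<V$. This sequence is nondecreasing, and $u_M<T$ by the definition of $V$. The $M$ pairs $(u_{m-1},u_m+1)$ satisfy $(u_m+1)\rho(u_{m-1})\ge V$ and enclose disjoint sets of integers. A policy with at most $M-1$ interior endpoints misses one of them. This completes the proof of Theorem~\ref{thm:known}.\qed

\section{Proofs of the Adaptive Upper Bounds}

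\begin{lemma}\label{lem:est}
On $\mathcal E$ we have $\hat\kappa\vee\hat\eta\approx\rho$ on $\{0,\dots,T\}$, and $n_*\preceq T\rho(T)$.
\end{lemma}

\begin{proof}
Write $\epsilon_*=\sqrt{n_*/T}$. By Lemma~\ref{lem:conc}(b), on the first $n$ contexts,
\[
\{r_T\ge\epsilon_n\}\subset\{r_T^{P_n}\ge\epsilon_n/\ell\}\subset\{r_T\ge\epsilon_n/\ell^2\}.
\]
Since $n_*\ge\underline n$, we have $1/n_*\le w$. So \eqref{eq:pilot} and (E1) give the first of the two bounds
\begin{equation}\label{eq:two}
P(r_T\ge\epsilon_*)\preceq w,\qquad \epsilon_*^{1+\alpha}\preceq\rho(T).
\end{equation}
If $n_*=\underline n$, the second follows from \eqref{eq:floor}. Otherwise \eqref{eq:pilot} fails at $n=n_*-1$, so $\epsilon_n^\alpha\le2P(r_T\ge\epsilon_n/\ell^2)+\ell/n$. Either that probability is at least $\epsilon_n^\alpha/4$, or $\epsilon_n^{1+\alpha}\le2\ell(nT)^{-1/2}$. In both cases $\epsilon_n^{1+\alpha}\preceq\rho(T)$, and $\epsilon_*\le\sqrt2\,\epsilon_n$. This proves \eqref{eq:two}. As $\alpha\le1$, it follows that $n_*=T\epsilon_*^2\preceq T\rho(T)$.

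For $t\ge n_*$ put $\eta(t)=\Psi_P(r_t)\vee(n_*t)^{-1/2}$. Lemma~\ref{lem:conc}(b) and (E1) give $\tilde\eta\approx\eta$, say within a factor $\Lambda$. By Lemma~\ref{lem:basic} and $\Psi_P(cg)=c\Psi_P(g)$, the curve $\eta$ is nonincreasing and $\sqrt t\,\eta(t)$ is nondecreasing. Also
\[
\min\{\tilde\eta(t),\hat\eta(t-1)\}\le\hat\eta(t)\le\max\{\tilde\eta(t),\sqrt{1-1/t}\,\hat\eta(t-1)\}.
\]
By induction, $\hat\eta$ is within the same factor $\Lambda$ of $\eta$.

By Lemma~\ref{lem:conc}(c), for $t\ge n_*$ it remains to show that $\kappa_{n_*}\vee\eta\approx\rho$. Clearly $\kappa_{n_*}\le\rho$. In $\Psi_P(r_t)$, levels $\epsilon\ge\epsilon_*$ contribute at most $\rho(t)$, and smaller levels at most $\epsilon_*^{1+\alpha}$. So $\eta\preceq\rho$ by \eqref{eq:two} and \eqref{eq:floor}.

Conversely, levels $\epsilon\le\sqrt{n_*/t}$ contribute at most $\kappa_{n_*}(t)$ to $\rho(t)$. For larger levels, $r_t\ge\epsilon$ implies $r_T\ge\epsilon_*$. So $P(r_t\ge\epsilon)\preceq w$, and the contribution is $\preceq\Psi_P(r_t)$.

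Finally, for $1\le t<n_*$ we have $\kappa_{n_*}(t)=\rho(t)$ and $(n_*t)^{-1/2}\le1/t$. Hence $\hat\kappa(t)\approx\rho(t)$, which is trivial at $t=0$, and $\hat\eta(t)=\hat\eta(n_*)\preceq\rho(t)$.
\end{proof}

\begin{lemma}[Two batches per oracle batch]\label{lem:clock}
Let $\kappa\ge0$ and $\eta>0$ be nonincreasing on $\{0,\dots,T\}$, each with equal values at $0$ and $1$. Suppose that $t^\gamma\kappa(t)$ and $\sqrt t\,\eta(t)$ are nondecreasing. Let $q=0$ if $\kappa\equiv0$; otherwise assume $\alpha<1$ and let $q=q_\alpha$. Then $\mathsf{Clock}(\kappa,\eta,2M-4+q)$ has cost at most $2V_M(\varrho)$ for $\varrho=\kappa\vee\eta$.
\end{lemma}

\begin{proof}
Let $J=2M-4+q$ and $V=V_M(\varrho)$. Let $0=v_0\le\dots\le v_M=T$ be an optimal grid, with $T$ repeated if necessary. Both $\underline V(t)$ and $t\varrho(t)$ are nondecreasing and at most $T\varrho(T)\le V$.

A batch defined by \eqref{eq:clock} costs at most $2V$. Indeed, if it has more than one round, then $(t_{j+1}-1)\varrho(t_j)<V$. If it has one round, use $t_j\varrho(t_j)\le V$, or $\varrho(0)=\varrho(1)\le V$ when $t_j=0$. If the clock stops early or $T\varrho(t_J)\le V$, we are done. So assume $T\varrho(t_J)>V$. We claim that
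\begin{equation}\label{eq:claim}
t_J\ge v_{M-2}.
\end{equation}

For $0\le j\le J$ let $h_j=\log(T\varrho(t_j)/V)>0$. For $1\le j\le J$ let
\[
y_j=\log\frac T{t_j},\qquad b_j=\log\frac V{\underline V(t_j)},\qquad b=\log\frac V{T\kappa(T)}\in[0,\infty].
\]
The $b_j$ are nonincreasing and lie in $[0,b]$. Rule \eqref{eq:clock} gives
\begin{equation}\label{eq:step}
y_{j+1}\le h_j+b_{j+1}.
\end{equation}
Say that $j\ge1$ has type $\eta$ if $\varrho(t_j)=\eta(t_j)$, and type $\kappa$ otherwise. The definition of $\underline V$ and the growth condition on $\kappa$ give
\begin{equation}\label{eq:types}
h_j\le y_j/2-b_j\quad(\text{type }\eta),\qquad h_j\le\gamma y_j-b\quad(\text{type }\kappa).
\end{equation}
In both cases $y_{j+1}\le\gamma y_j$.

Call $j\in\{1,\dots,J-1\}$ \emph{good} if $y_{j+1}\le h_{j-1}$, that is, if $t_{j+1}\ge V/\varrho(t_{j-1})$. An index of type $\eta$ is good: $h_j>0$ forces $b_j<y_j/2$, and so
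\[
h_{j-1}\ge y_j-b_j\ge y_j/2\ge h_j+b_j\ge y_{j+1}.
\]
Now let $j$ have type $\kappa$. By \eqref{eq:step}, $h_{j-1}\ge y_j-b$. If $b\le(1-\gamma)y_j$, this is at least $\gamma y_j$, and $j$ is good. If $b\ge\gamma^2y_j$, then $\gamma y_{j+1}-b\le0<h_{j+1}$, so $j+1$ has type $\eta$ and $b_{j+1}<y_{j+1}/2$. Then \eqref{eq:step} and \eqref{eq:types} give
\[
y_{j+1}\le2h_j\le2\gamma y_j-2b\le y_j-b,
\]
because $2\gamma-1\le\gamma^2$. Again $j$ is good. So a bad index has $b/\gamma^2<y_j<b/(1-\gamma)$. Since $y_{j+1}\le\gamma y_j$, there are at most $q$ bad indices.

Start from $i=m=0$ and maintain $t_i\ge v_m$. If $i+1$ is good, then $t_{i+2}\ge V/\varrho(v_m)\ge v_{m+1}$, and we replace $(i,m)$ by $(i+2,m+1)$. Otherwise we replace $i$ by $i+1$. Throughout, $i\le2m+q$, so $i\le J-2$ as long as $m<M-2$. This proves \eqref{eq:claim}.

By the definition of $t_{J+1}$, each of the last two batches costs at most $t_{J+1}\varrho(t_J)$. If $t_{J+1}\le v_{M-1}$, this is at most $V$ by \eqref{eq:claim}. Otherwise put $t=t_{J+1}-1\ge v_{M-1}$. We have $v_{M-1}>t_J$ because $T\varrho(t_J)>V$. So $t$ failed the stopping test, and $t\varrho(t_J)<T\varrho(t)\le V$. The cost is again at most $2V$.
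\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The curves $\hat\kappa$ and $\hat\eta$ satisfy the hypotheses of Lemma~\ref{lem:clock}, by Lemma~\ref{lem:basic} and by construction. The first variant of the schedule has at most $2M-2+q_\alpha$ batches. The second has at most $(2M-3)+(M-1)$ interior endpoints, hence at most $3M-3$ batches.

Both variants have cost at most $2V_M(\hat\kappa\vee\hat\eta)$ for the curve $\hat\kappa\vee\hat\eta$. For the second, this is because the union refines both grids. Postponing endpoints to $n_*$ raises the cost to at most its maximum with $n_*$. By Lemma~\ref{lem:est}, on $\mathcal E$ the cost for $\rho$ is $\preceq V_M(\rho)$. Lemma~\ref{lem:alloc} and Theorem~\ref{thm:known} finish the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:commit}]
Use the endpoints $\lceil T^{1-\gamma^m}\rceil$ for $1\le m\le\lceil\log(2d+4)/\log(1/\gamma)\rceil$. By \eqref{eq:universal}, these batches cost at most $2T\rho(T)$. The last of these endpoints, $n$, satisfies $n\ge\underline n$ and $\epsilon_n^{-d-2}\le T^{1/4}$.

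Cut $[0,1]^d$ into $\lfloor1/\epsilon_n\rfloor^d$ equal cubes. Those of mass below $1/n$ have total mass at most $\epsilon_n^{-d}/n\le T^{-3/4}$. On the others, $r_t\le2\sqrt d\sqrt{n/t}$ for $1\le t\le T$. Hence $\rho\le4d\,\kappa_n+T^{-3/4}$. By Lemma~\ref{lem:conc}(c) and \eqref{eq:floor}, $\rho_{P_n}\vee\rho_0\approx\rho$ on $\mathcal E$. At time $n$, commit to the endpoints after $n$ of an optimal $M$-batch grid for $\rho_{P_n}\vee\rho_0$. Now apply Lemma~\ref{lem:alloc} and Theorem~\ref{thm:known}.
\end{proof}

\section{Proofs of the Adaptive Lower Bounds}

In this section $T\to\infty$ with all other parameters fixed, and constants may depend on those parameters. Times are rounded up to integers.

\subsection{Hiding layers of small clusters}

The construction takes an integer $J\ge1$, a number $x_1\le1/100$, and exponents $g_1<\dots<g_J<3/4$. Put
\begin{gather*}
x_j=x_1100^{1-j},\qquad n_j=T^{1-x_j},\qquad w_j=T^{-g_j},\qquad n_0=0,\quad w_0=1,\quad n_{J+1}=T,\\
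H=\lceil\log T\rceil,\qquad p_j=\frac1{4H^2n_j},\qquad \zeta=\frac{x_J}{100J},\qquad \epsilon=T^{-\zeta}.
\end{gather*}
In every application $g_1>2\zeta$.

\paragraph{Geometry.} The \emph{base} is a unit square with uniform mass $1$. There are also $T^2$ \emph{sites}. They are squares of side $T^{-1/4}$, at distance at least $3\epsilon$ from each other and at least $1$ from the base. All of these can be placed in a plane. They also fit in $[0,1]^d$ when $(d-3)\zeta>2$. For this take the base $[0,1]^2\times\{0\}^{d-2}$ and the sites $[0,T^{-1/4}]^2\times\{1\}\times\{z\}$, with $z$ in a grid of spacing $3\epsilon$. If $x_1=1/100$, then $d\ge e^{10J}$ suffices.

Each site receives a random mass, spread uniformly over it. Let $\mu$ be the resulting measure, including the base, and let $P=\mu/\mu(\R^d)$.

\paragraph{The priors.} Let $\nu_l=w_l\sum_{i=1}^H\delta_{i^2p_l}$ and $\nu_{>j}=\sum_{l>j}\nu_l$. For large $T$, $\nu_{>j}$ is supported in $(0,p_j)$. Let $\mathcal L_1,\dots,\mathcal L_H$ be the Lagrange basis polynomials for the nodes $1,4,\dots,H^2$. For $z\in[0,1]$,
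\[
|\mathcal L_i(z)|\le|\mathcal L_i(0)|=\frac{2(H!)^2}{(H-i)!\,(H+i)!}\le2 .
\]
For $1\le j\le J$ define
\[
\nu^{(j)}=\sum_{l\le j}\nu_l+\sum_{i=1}^H\Big(\int\mathcal L_i(p/p_j)\,\nu_{>j}(dp)\Big)\delta_{i^2p_j}.
\]
Each correction is at most $2H\sum_{l>j}w_l\le w_j/2$ in absolute value, so $\nu^{(j)}$ is a positive measure. By interpolation, $\nu^{(j)}-\nu^{(J)}$ annihilates all polynomials of degree below $H$. It is supported in $(0,1/(4n_j)]$ and has total variation norm at most $1$.

Under \emph{prior $j$}, each site independently receives mass $p>0$ with probability $\nu^{(j)}(\{p\})/(pT^2)$, and mass $0$ otherwise. Under every prior, $f_a\equiv\frac12$ for $a\ge2$, while $f_1=\frac12\pm\epsilon$ on each site and $f_1=\frac12\pm\frac14$ on the base. The signs are uniform and independent of each other and of the masses. This $f_1$ extends to a $1$-Lipschitz function from $\R^d$ to $[0,1]$.

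Call a draw from prior $j$ \emph{typical} if, for all $l\le j$ and $i\le H$, the sites of mass $i^2p_l$ have total mass in $[w_l/4,2w_l]$. The expected numbers of such sites are at least $T^{1/5}$, so a draw is typical with probability $1-o(1)$.

In a typical draw the sites have total mass at most $\epsilon^2$, which gives the margin condition. Every square has density at most $1$, and a ball of radius below $\epsilon$ meets at most one site. So $P(B(x,r))\le2\pi r^2$ and $P\in\mathcal P_d$. On a site of layer $l$ we have $r_t\preceq\sqrt{n_l/t}$, and on the base $r_t\preceq t^{-1/4}$. Since $\Phi_P$ is subadditive over a partition of the space,
\begin{equation}\label{eq:curve}
\rho(t)\preceq t^{-1/4}+\sum_{l=1}^jw_l\big(1\wedge\sqrt{n_l/t}\big).
\end{equation}

\begin{lemma}\label{lem:hide}
Uniformly over policies, the laws of the seed and the first $n_j$ rounds under priors $j$ and $J$ are at total variation distance $o(1)$.
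\end{lemma}

\begin{proof}
The signs have the same law under both priors and are independent of the contexts. So it suffices to compare the contexts. Let $n=n_j$, and draw a Poisson process of intensity $2n\mu$. It has at least $n$ points with probability $1-o(1)$, and in random order its points are independent draws from $P$. It therefore suffices to compare the Poisson counts. They are independent across sites, and the count of the base has the same law under both priors.

Let $\sigma=\nu^{(j)}-\nu^{(J)}$. Summing over the $T^2$ sites bounds the distance by
\[
\sum_{k\ge1}\Big|\int e^{-2np}\frac{(2np)^k}{k!}\,\frac{\sigma(dp)}p\Big|
\le\sum_{i\ge1}\frac{(4n)^i}{i!}\Big|\int p^{i-1}\sigma(dp)\Big|
\le4n\sum_{i>H}\frac1{i!}=o(1).
\]
The first step expands the exponential. The second uses the vanishing moments and the support of $\sigma$.
\end{proof}

\begin{lemma}\label{lem:blind}
Fix a prior and a pair $(s,t)$ with $t\ge2s$ that is missed with probability bounded away from $0$. Suppose that each typical draw of the masses determines a family of squares with total $P$-mass at least $v$, where $tv\to\infty$. Suppose that on each square $S$ of the family $f_1=\frac12\pm\delta$ with its own independent sign, and $sP(S)\delta^2\le4/H^2$. Then some typical instance has regret $\succeq tv\delta$.
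\end{lemma}

\begin{proof}
Call a square of the family \emph{blind} if it is visited at most $1/(H\delta^2)$ times by round $s$. By Markov's inequality, each square fails to be blind with probability at most $4/H$. So with probability $1-o(1)$ the blind squares have mass at least $v/2$ and receive at least $tv/8$ visits in rounds $s+1,\dots,t$.

Condition on the masses and all contexts, and let $A$ be the event that the pair is missed. Flipping the sign of a blind square changes the law of the seed and $Y_1,\dots,Y_s$ by at most $H^{-1/2}$ in total variation. So each of these visits has conditional expected regret at least $\frac\delta2(\Pr(A\mid\text{masses, contexts})-H^{-1/2})$. Averaging over typical draws gives regret at least $(\Pr(A)-o(1))\,tv\delta/16$.
\end{proof}

Apply Lemma~\ref{lem:blind} to the sites of mass $p_{l-1}$, or to the base if $l=1$. We find that under prior $j\ge l-1$,
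\begin{equation}\label{eq:miss}
\text{missing $(n_{l-1},n_l)$ with constant probability forces regret}\ \succeq n_l\,w_{l-1}\,T^{-\zeta}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

For $M=2$ use the base alone. One batch has regret at least $T/8$, while $R_2^*\preceq T^{4/5}$. For $M\ge3$ take
\[
J=2M-4,\qquad x_j=100^{-j},\qquad g_j=\tfrac34\sum_{l=1}^jx_l,\qquad e_j=1-g_j-x_j/3,
\]
with $x_0=1$ and $g_0=0$. For $0\le l<j$,
\begin{equation}\label{eq:tail}
g_j+x_j/3\le g_l+0.011\,x_l .
\end{equation}

\emph{The oracle.} We show that $R_M^*(P)\preceq T^{e_j}$ for typical draws from prior $j$. Put $\tau_l=T^{1-0.9x_l}$ for $0\le l<j$, and $\tau^*=T^{1-x_j/3}$. From time $\tau_l$ on, layer $l$ (the base, if $l=0$) contributes $\preceq T^{-g_l-x_l/40}$ to \eqref{eq:curve}. By \eqref{eq:tail},
\[
\rho(\tau_l)\preceq w_{l+1}\quad(l<j),\qquad \rho(\tau^*)\preceq T^{-g_j-x_j/3}.
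\]
Use the endpoints $\dots,\tau_{j-5},\tau_{j-3},\tau_{j-1},\tau^*,T$. A batch ending at $\tau_l$ with $l\ge1$ costs $\preceq\tau_lw_{l-1}\approx T^{1-g_l-0.15x_l}\le T^{e_j}$. A batch ending at $\tau_0$ costs $\preceq T^{1/10}$. The last two batches cost $\preceq T^{e_j}$ each. There are $\lceil j/2\rceil+2\le M$ batches, so Theorem~\ref{thm:known} gives the bound.

\emph{The learner.} A policy with $2M-3$ batches has at most $J$ interior endpoints. Under prior $J$ it therefore misses some pair $(n_{l-1},n_l)$, $1\le l\le J+1$, with probability at least $1/(J+1)$.

If $l\le J$, this event is determined by the seed and the first $n_l$ rounds. By Lemma~\ref{lem:hide} it has constant probability under prior $l$ as well. Then \eqref{eq:miss} gives a typical instance of prior $l$ with regret exponent
\[
1-x_l-g_{l-1}-\zeta=e_l+x_l/12-\zeta .
\]
If $l=J+1$, it gives a typical instance of prior $J$ with exponent $1-g_J-\zeta=e_J+x_J/3-\zeta$. In both cases $\Pi_M\succeq T^{x_J/12-\zeta}$, and this exponent is positive. The construction fits in $[0,1]^d$ when $d\ge e^{20M}$.\qed

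\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $x=x_1=M^{-1/2}$ and $J=2\lfloor M-3\sqrt M-2\rfloor$. Put $g_1=(1-x)/2$ and $g_j=g_{j-1}+\frac34x_j$ for $j\ge2$. Define $e_j$ as before. Inequality \eqref{eq:tail} still holds for $l\ge1$.

Replace the base by $N=\lceil\sqrt T\rceil$ squares of side $T^{-1/4}$ and mass $1/N$. Place all squares in a plane at mutual distance at least $1$. With $I=\lfloor(M-1)(1-2x)\rfloor$, let
\[
s_i=T^{1/2+i/(2M-2)}\quad(0\le i\le I),\qquad \delta_i=H^{-1}T^{-(i-1)/(4M-4)}\quad(1\le i\le I).
\]
Note that $s_I\le n_1$. Choose disjoint groups of $\lfloor N\delta_i\rfloor$ base squares. On each square of group $i$ let $f_1=\frac12\pm\delta_i$ with an independent sign, and let $f_1=\frac12$ on the other base squares.

Typical draws have density at most $1$ and satisfy $P(0<\Delta_a\le\delta)\le3\delta$, so they are admissible. Lemmas~\ref{lem:hide} and~\ref{lem:blind} are unchanged, and \eqref{eq:miss} holds for $l\ge2$. On the base, $r_t\preceq\sqrt{N/t}$. Because $\alpha=1$, the first term of \eqref{eq:curve} becomes $\sqrt T/t$. This also dominates the term of layer 1, which is $\preceq t^{-1/2}$.

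\emph{The oracle.} Under prior 1, the grid $T^{1/2+m/(2M)}$, $1\le m\le M$, gives $R_M^*\preceq T^{1/2+1/(2M)}$.

Under prior $j\ge2$, \eqref{eq:tail} gives $e_j\ge\frac12+0.48x$. Redefine $\tau_1=T^{1-x/4}$, and go from $\sqrt T$ to $\tau_1$ with ratios at most $T^{x/5}$. This takes at most $3/x$ endpoints. In this range $t\rho(t)\preceq\sqrt T+\tau_1w_2\preceq T^{1/2+x/4}$, so these batches cost $\preceq T^{1/2+0.45x}$. From $\tau_1$ on, the base and layer 1 contribute $\preceq T^{-g_1-x/4}$. Continue as in part (a), with those of $\tau_{j-1},\tau_{j-3},\dots$ whose index is at least $2$, followed by $\tau^*$ and $T$. The total is at most $3\sqrt M+J/2+2\le M$ batches. Hence $R_M^*\preceq T^{e_j}$.

\emph{The learner.} Consider the $I$ pairs $(s_{i-1},s_i)$ and the $J$ pairs $(n_{l-1},n_l)$ with $2\le l\le J+1$. They are disjoint, and $I+J\ge3M-8\sqrt M-8\ge3M-9\sqrt M$. So under prior $J$ one of them is missed with probability at least $1/(I+J)$.

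For a pair of the second kind, conclude as in part (a). For $(s_{i-1},s_i)$, pass to prior 1 by Lemma~\ref{lem:hide} and apply Lemma~\ref{lem:blind} to group $i$. The regret is $\succeq s_i\delta_i^2\succeq T^{1/2+1/(2M-2)}$, which exceeds the oracle's by a power of $T$.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:commit}}

Use the original base with $J=\lfloor\frac1{10}\log d\rfloor\ge1$, $x_j=100^{-j}$ and $g_j=3j\zeta$. The construction fits in $[0,1]^d$. For typical draws from prior $j$, \eqref{eq:curve} and the single interior endpoint $T^{1-x_j/3}$ give $R_M^*\le R_2^*\preceq T^{1-x_j/3}$.

Under prior $J$, a policy with at most $J$ batches misses some pair $(n_j,n_{j+1})$, $1\le j\le J$, with probability at least $1/J$. For a committed policy this event is determined by the seed and the first $n_j$ rounds. By Lemma~\ref{lem:hide} it has constant probability under prior $j$. By \eqref{eq:miss}, some typical instance of prior $j$ has regret
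\[
\succeq T^{1-x_j/100-(3J+1)\zeta}\ge T^{1-x_j/20},
\]
which exceeds the oracle's by a power of $T$.\qed

\end{document}
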